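# Regression on spatial functional covariates in a bounded domain: a smoothness threshold and minimax rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given one realization of $Y=r(X)+\varepsilon$ on a grid of mesh $1/n$ in $[0,1]^N$, we study the estimation of $r$ at the observed curves, up to an additive constant. The covariate $X$ is a Hilbert-valued Gaussian field with separable covariance, infinitely many components and Matérn-type smoothness $H$. The noise is an independent Gaussian field of smoothness $\nu$, and $r$ lies in a Hölder ball of order $\beta$. We show that the minimax risk, conditional on $X$, tends to zero if $H<\nu+N/2$ and $\beta>\max(H,1/H)$. It stays bounded away from zero if either inequality is strictly reversed. For $N\le2$ and rapidly decreasing eigenvalues, we find the exact polynomial exponent of the risk. Local regressions on neighbouring sites, glued together, come arbitrarily close to this exponent.

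## 1. Introduction

In soil science, oceanography and remote sensing, a curve and a response are recorded at many sites of one region. The curves change continuously from site to site, and so do the unmeasured factors that act on the response. One would like to know how much of the map of responses is due to the curves, without assuming a parametric model.

Dabo-Niang, Rachdi and Yao [4] studied the kernel estimator for such data under mixing conditions on an expanding lattice. Later work on functional spatial regression includes Krebs [10] and Bouka [2]. The benchmark in [4] is the rate for independent data, which is typically logarithmic for infinite-dimensional curves (Mas [11], Chowdhury and Chaudhuri [3]). The simulations of [4] point to another regime. Under strong dependence, the usual estimator deteriorates and a version restricted to the $k_n$ nearest sites does better. The choice of $k_n$ is left open there. This raises a prior question: when the dependence extends over a fixed fraction of the region, can the regression be recovered at all?

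For independent covariates and correlated errors, Yang [17] obtained minimax rates, and Xiao et al. [16] showed the benefit of prewhitening. When the covariate is itself a continuous field, its effect may be mistaken for noise. This is the problem of spatial confounding; see Paciorek [13] and Gilbert, Ogburn and Datta [7]. For a linear coefficient in a bounded domain, Bolin and Wallin [1] and Datta and Stein [5] showed that consistency depends on the relative smoothness of covariate and noise. The condition $H<\nu+N/2$ and the use of local differences come from that theory. To our knowledge, there is no corresponding result for a nonparametric function of a functional covariate.

We show that a second obstruction appears in this case. Apart from boundary cases, uniformly consistent estimation given the covariate field is possible exactly when
$$H<\nu+N/2\qquad\text{and}\qquad \beta>\max(H,1/H).$$
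The second condition does not involve the noise. With exponential covariances, for example, the threshold is two derivatives of $r$. The Lipschitz condition used in [4] is insufficient for every $H\ne1$. Above the threshold, kernel averages are still inconsistent, whatever the deterministic bandwidth and number of neighbours. Yet for $N\le2$ and rapidly decreasing eigenvalues, another estimator converges at a polynomial rate, and we determine the best exponent.

Two ideas from analysis underlie the proofs. The obstruction is a statistical form of Whitney's function that is not constant on a connected set of critical points [15]; see also Norton [12]. We construct it by the method of Whitney [14]. In the other direction, the roughness of $X$ reveals the derivatives of $r$, as in the work of Hairer and Pillai [9] and Friz and Shekhar [6] on rough paths. Local expansions can then be added up when their errors are of order greater than one, which is the principle of the sewing lemma (Gubinelli [8]).

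Section 2 gives the model and the estimator. Section 3 states the threshold and the rates. Section 4 discusses the number of neighbours, and Section 5 concludes. All proofs are in the Appendix.

## 2. General setting

Let $T=[0,1]^N$ and $T_n=T\cap n^{-1}\mathbb Z^N$. Let $\mathcal E$ be a separable Hilbert space with orthonormal basis $(e_k)_{k\ge1}$. We observe $(X(s),Y(s))$ for $s\in T_n$, where
$$Y(s)=r(X(s))+\varepsilon(s).\tag{2.1}$$
We write $\operatorname{osc}_A f=\sup_Af-\inf_Af$. The Hölder space of order $b$ is denoted by $C^b$, and its norm by $\|\cdot\|_b$.

### 2.1. Spatial dependence

A real field has *index* $H>0$ if it is centred, stationary and Gaussian on $\mathbb R^N$, with spectral density between two positive multiples of $(1+|\omega|)^{-2H-N}$. Matérn fields of smoothness $H$ are examples. We take continuous versions and assume throughout:

**HX.** $X(s)=\sum_{k\ge1}\sqrt{\lambda_k}\,\xi_k(s)e_k$, where the $\xi_k$ are independent copies of a field of index $H$, every $\lambda_k$ is positive, and $\sum\lambda_k<\infty$.

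**HE.** The noise $\varepsilon$ has index $\nu$ and is independent of $X$.

For the rates, we also assume:

**HL.** $\lambda_k=O(k^{-A})$ for every $A>0$.

We set
$$\bar H=\min(H,1),\qquad a=\nu+N/2-H.$$

### 2.2. The regression class and the risk

Let $\beta>0$ and $q=\lceil\beta\rceil-1$. The class $\mathcal C^\beta$ consists of the functions $r:\mathcal E\to\mathbb R$ whose Fréchet derivatives satisfy
$$\|D^jr(x)\|\le1\quad(0\le j\le q),\qquad \|D^qr(x)-D^qr(y)\|\le\|x-y\|^{\beta-q}.$$

As in the algorithm of [4], the targets are the values of $r$ at the observed curves. An additive constant cannot be estimated consistently in a bounded domain, so we consider
$$R_n=\inf_{\hat f}\ \sup_{r\in\mathcal C^\beta}\ \mathbb E\big[\operatorname{osc}_{T_n}(\hat f-r\circ X)\,\big|\,X\big].\tag{2.2}$$
The infimum is over all estimators, which may use the laws of $X$ and $\varepsilon$. The loss is the largest error on a contrast $r(X(s))-r(X(t))$.

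**Remark 1.** This is the fixed-design minimax risk for the realized covariate field. Our upper bounds apply in particular to each fixed $r$ under random design. In the lower bounds, the least favourable $r$ may depend on the design.

### 2.3. The spatial regression estimator

Fix an integer $m>(\beta+1)(H+1)+\nu+N$, let $\mathbf u=(1,0,\dots,0)$, and put
$$\Delta_nf(s)=\sum_{j=0}^m(-1)^j\binom mj f(s+j\mathbf u/n).$$
The points in this sum form the *stencil* of $s$. For a box $Q\subset T$, let $\|\Delta_nf\|_Q$ be the root mean square of $\Delta_nf(s)$ over the $s\in T_n$ whose stencil lies in $Q$.

The estimator depends on an integer $p$ and a length $\ell$. Write $\xi=(\xi_1,\dots,\xi_p)$ for the first $p$ scores.

1. Divide $T$ by a product partition into closed boxes $Q_z$, $z\in\{1,\dots,L\}^N$, with vertices in $T_n$ and sides in $[\ell,2\ell]$. Let $t_z$ be the lowest vertex of $Q_z$.

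2. In each box, let $\hat P_z$ minimize $\|\Delta_n(Y-P\circ\xi)\|_{Q_z}$ over the polynomials $P$ on $\mathbb R^p$ of degree at most $q$.

3. For $s\in T_n$, choose $z$ with $s\in Q_z$. For each index $w$, put $J=|w-z|_\infty$ and form the chain $z_0=z$, $z_j=z+\lfloor j(w-z)/J\rfloor$ for $1\le j\le J$. Let $s^0=s$ and $s^{J+1}=t_w$. For $1\le j\le J$, let $s^j$ be a common vertex of $Q_{z_{j-1}}$ and $Q_{z_j}$.

4. Add the fitted increments along each chain, and average over the chains:
$$\hat f_n(s)=L^{-N}\sum_w\sum_{j=0}^{J}\big[\hat P_{z_j}(\xi(s^j))-\hat P_{z_j}(\xi(s^{j+1}))\big].\tag{2.3}$$

If the fitted increments were exact, (2.3) would equal $r(X(s))$ minus a constant independent of $s$.

## 3. Main results

### 3.1. The threshold for consistency

**Theorem 2.** *Assume HX and HE, and let $N\ge1$. Almost surely:*

*(i) if $H<\nu+N/2$ and $\beta>\max(H,1/H)$, then $R_n\to0$;*

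*(ii) if $H>\nu+N/2$ or $\beta<\max(H,1/H)$, then $\liminf R_n>0$.*

The consistency in (i) cannot be obtained by averaging the responses.

**Proposition 3.** *Assume HX and HE. Let $\hat f(s)=\sum_{t\in T_n}w_n(s,t)Y(t)$, where the weights depend only on $X$ and $\sup_{n,s}\sum_t|w_n(s,t)|<\infty$. Then, almost surely, the maximal conditional risk of $\hat f$ over $\mathcal C^\beta$ has a positive lower limit.*

This covers both estimators of [4], for all deterministic choices of bandwidth and number of neighbours.

### 3.2. Rates of convergence

Under the conditions of Theorem 2(i), define
$$\kappa=\begin{cases}\dfrac{\beta H-1}{\beta H-H}\,\big(\min\{\beta H,\ \nu+N/2\}-H\big),&H\le1,\\[2ex] \min\{\beta,\ \nu+N/2\}-H,&H>1.\end{cases}$$

**Theorem 4.** *Assume HX, HE and HL. Let $N\in\{1,2\}$, $H<\nu+N/2$ and $\beta>\max(H,1/H)$. Then, almost surely,*
$$R_n=n^{-\kappa+o(1)}.$$
*More precisely, for every sufficiently small $\eta>0$, take $p=\lceil n^\eta\rceil$ and*
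$$\ell=\begin{cases}\max\{n^{-a/((\beta-1)H)},\ n^{\sqrt\eta-1}\},&H\le1,\\ n^{\sqrt\eta-1},&H>1.\end{cases}\tag{3.1}$$
*Then the maximal conditional risk of (2.3) is almost surely $O(n^{-\kappa+C\sqrt\eta})$, where $C$ depends only on $N,H,\nu,\beta$.*

**Remark 5.** The proofs also give the following.

- Theorems 2 and 4 remain true when the loss is the standard deviation of $\hat f-r\circ X$ over $T_n$.
- The estimator used for Theorem 2(i) stays consistent if (2.1) contains an additional unobserved field with paths in $C^b$, $b>H$. This field may depend on $X$ in any way.
- For a scalar covariate of index $H<\min(1,\nu+N/2)$, every $\beta>1$ gives consistency. The threshold $1/H$ is therefore absent in the scalar case.

## 4. The number of neighbours in practice

Each local regression uses $k_n\asymp(n\ell)^N$ sites. By (3.1), there are two regimes under the assumptions of Theorem 4. If $H\le1$ and $\beta H>\nu+N/2$, the optimal exponent is obtained with
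$$k_n\asymp n^{N(\beta H-\nu-N/2)/((\beta-1)H)}.$$
Otherwise, an arbitrarily small power of $n$ suffices. No separate bandwidth on the curves is needed. By Lemma 6 below, two observed curves are close exactly when their sites are close.

As an example, take planar data with exponential covariances, so that $N=2$ and $H=\nu=1/2$. No estimator is uniformly consistent for $\beta<2$. Under HL,
$$\kappa=\frac\beta2-1\quad(2<\beta\le3),\qquad \kappa=\frac{\beta-2}{\beta-1}\quad(\beta\ge3).$$
For $\beta=5$ and $\hat n\asymp n^2$ observations, one uses about $\hat n^{1/2}$ neighbours, and the minimax error is $\hat n^{-3/8+o(1)}$.

These rates do not conflict with the logarithmic bounds for independent curves. Here the observed curves lie on a set with $N$ parameters, and $r$ is estimated on that set.

## 5. Conclusion and discussion

A functional covariate carries enough information to identify its own site. A sufficiently irregular regression function can use this to imitate a smooth spatial trend, which cannot be separated from the noise. Theorem 2 locates the smoothness at which this imitation becomes impossible. Beyond that point, neighbouring sites serve to estimate increments of the regression, and Theorem 4 says how accurately these can be assembled.

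Several cases are not settled here: equality in either threshold, and the exact exponent when $N\ge3$ or when the eigenvalues decay polynomially. Analytic covariances, such as the one simulated in [4], are outside our assumptions. The minimax risk with the supremum over $r$ taken after averaging over $X$ may be smaller than (2.2). Finally, (3.1) uses the smoothness parameters, and a data-driven choice remains to be found.

## 6. Appendix

We use the following standard facts.

- A field of index $H$ has paths in $C^b(T)$ for every $b<H$, and its $C^b$ norm has all moments.
- For $t\ge2$, the $L^t$ norm of a Gaussian polynomial of degree two is at most $C_t$ times its $L^2$ norm.
- On a cube of side $\rho$, a polynomial $\pi$ of bounded degree satisfies Markov's inequality $\sup|\nabla\pi|\le C\rho^{-1}\sup|\pi|$.
- Functions in $C^b(T)$ extend boundedly to functions in $C^b(\mathbb R^N)$ with fixed compact support. These embed boundedly in every $L^2$ Sobolev space of order less than $b$.

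The number $\eta>0$ is always small. Multiplicative constants $c,C>0$ may depend on the model, on $\eta$ and on the realization of $X$. They never depend on $n$ or on $r\in\mathcal C^\beta$. In an exponent, $O(\eta)$ has a constant depending only on $N,H,\nu,\beta$. The letter $K$ denotes a factor of the form $Cn^{O(\eta)}$, which may change from line to line.

### 6.1. Properties of the covariate field

On the lattice of mesh $1/n$, a field with spectral density $g$ has spectral density
$$n^N\sum_{j\in\mathbb Z^N}g(n(\omega+2\pi j)),\qquad \omega\in[-\pi,\pi]^N.$$
For index $H$, this lies between $cn^{-2H}$ and $Cn^{-2H}|\omega|^{-2H-N}$. The operator $\Delta_n$ multiplies it by $|1-e^{i\omega_1}|^{2m}$. Hence
$$\sigma_n^2:=\operatorname{Var}\Delta_n\xi_k(s)\asymp n^{-2H}.$$
Put $V_k=\Delta_n\xi_k/\sigma_n$, and let $S_n$ be the set of sites whose stencil lies in $T$. By the choice of $m$, the covariance matrices on $S_n$ satisfy
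$$\|\operatorname{Cov}(V_k)\|_{\rm op}\le C,\qquad\|\operatorname{Cov}(\Delta_n\varepsilon)\|_{\rm op}\le Cn^{-2\nu}.\tag{6.1}$$

**Lemma 6.** *Almost surely, for every $b<H$ and $\eta>0$:*

*(a) $\|\xi_k\|_b\le Ck$ for all $k$, and $X\in C^b(T,\mathcal E)$.*

*(b) $\|X(s)-X(t)\|\ge c|s-t|^{\bar H+\eta}$ for all $s,t\in T$.*

*(c) For large $n$, every lattice box $B\subset S_n$ and all $k,l\le n$,*
$$\Big|\frac1{|B|}\sum_BV_kV_l-\delta_{kl}\Big|+\Big\|\frac1{|B|}\sum_BV_k\frac{\Delta_nX}{\sigma_n}-\sqrt{\lambda_k}e_k\Big\|\le \frac{n^\eta}{|B|^{1/2}}.$$

*Proof.* It suffices to treat countably many $b$ and $\eta$. Part (a) follows from the Borel–Cantelli lemma and $\mathbb E\sum_k\lambda_k\|\xi_k\|_b^2<\infty$.

For (b), the spectral lower bound gives $\operatorname{Var}(\xi_k(s)-\xi_k(t))\ge c|s-t|^{2\bar H}$. If $|s-t|\ge\delta/2$, the first $d$ coordinates therefore give
$$\mathbb P\big(\|X(s)-X(t)\|\le2\delta^{\bar H+\eta}\big)\le C_d\delta^{d\eta}.$$
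Take a net of mesh $\delta^M$, where $M>1$ and $M\bar H/2>\bar H+\eta$. Choose $d\eta>2NM+1$, and apply the Borel–Cantelli lemma to the pairs of net points, for dyadic $\delta$. By (a), moving to the net changes $X$ by $o(\delta^{\bar H+\eta})$. Thus, for all small dyadic $\delta$, the inequality $|s-t|\ge\delta$ implies $\|X(s)-X(t)\|\ge\delta^{\bar H+\eta}$. This proves (b).

For (c), let $Z_{kl}$ be the variable inside the absolute value. By (6.1), its variance is at most $C/|B|$, so its $L^t$ norm is at most $C_t|B|^{-1/2}$. The second term equals $(\sum_l\lambda_lZ_{kl}^2)^{1/2}$ and obeys the same bound by Minkowski's inequality. There are polynomially many triples $(B,k,l)$. A large $t$ and the Borel–Cantelli lemma finish the proof. ∎

From now on, we fix a realization with these properties and take expectations over the noise.

### 6.2. Proofs of the lower bounds

Let $\Sigma_n$ be the covariance matrix of $\varepsilon$ on $T_n$. For a function $f$ on $T_n$, put $I_n(f)=(f^\top\Sigma_n^{-1}f)^{1/2}$.

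**Lemma 7.** *(a) Let $g\in C^b(\mathbb R^N)$ have support in a fixed ball, let $S$ be a $(c/n)$-separated subset of that ball, and let $b'>b$. There is $\tilde g$, supported in a fixed larger ball, with $\tilde g=g$ on $S$ and $\|\tilde g\|_{b'}\le Cn^{b'-b}\|g\|_b$.*

*(b) For $f\in C^b(T)$, we have $I_n(f)\le C\|f\|_b$ if $b>\nu+N/2$. Otherwise, $I_n(f)\le Cn^{\nu+N/2-b+\eta}\|f\|_b$.*

*(c) For every nonzero $W\in C^\beta(\mathcal E)$,*
$$R_n\ge\frac{c\,\operatorname{osc}_{T_n}(W\circ X)}{\max\{\|W\|_\beta,\ I_n(W\circ X)\}}.\tag{6.2}$$

*Proof.* (a) Convolve $g$ at scale $1/n$ with a smooth, compactly supported kernel that reproduces polynomials of degree at most $b$. The result is within $Cn^{-b}\|g\|_b$ of $g$ and has the required $C^{b'}$ norm. Correct its values on $S$ with disjoint smooth bumps of radius of order $1/n$.

(b) Let $g$ agree with $f$ on $T_n$. Fourier inversion and the Cauchy–Schwarz inequality give
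$$I_n(f)^2=\sup_{v\ne0}\frac{(\sum_sv_sg(s))^2}{\operatorname{Var}\sum_sv_s\varepsilon(s)}\le C\int|\hat g(\omega)|^2(1+|\omega|)^{2\nu+N}d\omega.$$
Take for $g$ an extension of $f$. If $b\le\nu+N/2$, modify it by (a) with $b'=\nu+N/2+\eta$.

(c) Let $M$ be the denominator in (6.2). The functions $\pm W/M$ belong to $\mathcal C^\beta$, and the corresponding Gaussian laws have Kullback–Leibler divergence at most $2$. Since the loss is a seminorm, Le Cam's two-point inequality gives (6.2). ∎

**Proof of Theorem 2(ii) and of the lower bound in Theorem 4.** We apply (6.2) to three constructions.

*Construction 1: a fixed smooth function.* Let $W(x)=\sin\langle x,e_1\rangle$. Then $W\circ X$ is almost surely nonconstant and belongs to $C^b$ for all $b<H$. If $H>\nu+N/2$, Lemma 7 gives $\liminf R_n>0$. If $a>0$, it gives
$$R_n\ge n^{-a}/K.\tag{6.3}$$

*Construction 2: the case $H>1$.* Fix a noninteger $b\in(1,H)$, and let $s_*$ be the centre of $T$. The map $\Xi=(\xi_1,\dots,\xi_N)$ almost surely has an invertible Jacobian at $s_*$, since the rows are independent nondegenerate Gaussian vectors. On a small ball $U$ around $s_*$, it is therefore bi-Lipschitz with a $C^b$ inverse.

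By Lemma 6(b), there is $\delta>0$ such that $\|X(s)-X(s_*)\|\le2\delta$ implies $s\in U$. Take a nonzero smooth bump $\varphi$ supported in $\{s:\|X(s)-X(s_*)\|<\delta\}$. Extend $g=\varphi\circ(\Xi|_U)^{-1}$ by zero.

Let $\psi:\mathcal E\to[0,1]$ be a smooth function of $\|x\|^2$, equal to $1$ for $\|x\|\le1$ and to $0$ for $\|x\|\ge2$. Put
$$W(x)=\psi\Big(\frac{x-X(s_*)}\delta\Big)\,g\big((\langle x,e_k\rangle/\sqrt{\lambda_k})_{k\le N}\big).$$
Then $W\in C^b(\mathcal E)$, $W\circ X=\varphi$ and $I_n(\varphi)\le C$. If $\beta<H$, we choose $b>\beta$ and obtain $\liminf R_n>0$.

If $\beta>H$, replace $g$ by the function of Lemma 7(a), with $S=\Xi(U\cap T_n)$ and $b'=\beta$. The values of $W\circ X$ on $T_n$ are unchanged, and $\|W\|_\beta\le Cn^{\beta-b}$. Hence $R_n\ge cn^{b-\beta}$. Letting $b\uparrow H$ and using (6.3) gives the lower bound of Theorem 4 for $H>1$.

*Construction 3: the case $H\le1$.* We imitate the trend $\varphi(s)=s_1$. Let $b=H-\eta$ and $h_j=C_12^{-jb}$, with $C_1$ chosen so that $\|X(s)-X(t)\|\le h_j$ whenever $|s-t|_\infty\le2^{-j}$. With $v$ ranging over $T_{2^j}$, define
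$$\chi_j(x)=1-\prod_v\Big(1-\psi\Big(\frac{x-X(v)}{h_j}\Big)\Big),\qquad
u_j(x)=\frac{\sum_v\varphi(v)\,\psi\big(\frac{x-X(v)}{4h_j}\big)}{\sum_v\psi\big(\frac{x-X(v)}{4h_j}\big)}.$$
The function $\chi_j$ equals $1$ on $X(T)$. It vanishes at distance $2h_j$ or more from $X(T)$.

Fix $s\in T$ and consider the ball $\|x-X(s)\|<3h_j$. There the denominator of $u_j$ is at least $1$. Every contributing $v$ satisfies $\|X(v)-X(s)\|\le11h_j$, so $|v-s|\le C2^{-j+O(\eta)j}$ by Lemma 6(b). There are at most $C2^{O(\eta)j}$ such points. Thus, on this ball and for $0\le i\le q+1$,
$$\|D^i\chi_j\|\le C2^{O(\eta)j}h_j^{-i},\qquad\|D^i(u_j-\varphi(s))\|\le C2^{-j+O(\eta)j}h_j^{-i}.\tag{6.4}$$

Define
$$W_J=\chi_0u_0+\sum_{j=1}^J\chi_j(u_j-u_{j-1}),$$
where each term is extended by zero. On $X(T)$ the sum telescopes to $u_J$. By (6.4),
$$\|W_J\|_\beta\le C\sum_{j\le J}2^{j(\beta H-1+O(\eta))},\qquad \sup_T|W_J\circ X-\varphi|\le C2^{-J+O(\eta)J}.\tag{6.5}$$
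Moreover,
$$\|W_J\circ X-\varphi\|_b\le C2^{-J(1-H)+O(\eta)J}.\tag{6.6}$$
To see this, use the gradient bound in (6.4) for pairs with $|s-t|_\infty\le2^{-J}$, and the uniform bound in (6.5) for the other pairs.

If $\beta H<1$, the series converges in $C^\beta$ for small $\eta$. Its sum $W$ satisfies $W\circ X=\varphi$, so $\liminf R_n>0$. This completes the proof of Theorem 2(ii).

Now let $\beta H>1$ and $a>0$. If $a\le(\beta-1)H$, choose $\rho=2^{-J}\asymp n^{-a/((\beta-1)H)}$. By (6.5), (6.6) and Lemma 7(b),
$$\|W_J\|_\beta\le K\rho^{1-\beta H},\qquad I_n(W_J\circ X)\le C+K\rho^{1-H}n^a\le K\rho^{1-\beta H}.$$
Hence $R_n\ge\rho^{\beta H-1}/K\ge n^{-\kappa}/K$.

If $a>(\beta-1)H$, choose $2^J\asymp n$ and put
$$W(x)=W_J(x)+\sum_{s\in T_n}\big(\varphi(s)-W_J(X(s))\big)\,\psi\Big(\frac{x-X(s)}{cn^{-H-\eta}}\Big).$$
For small $c$, these bumps are disjoint by Lemma 6(b). Therefore $W\circ X=\varphi$ on $T_n$ and $\|W\|_\beta\le Kn^{\beta H-1}$. Again $R_n\ge n^{-\kappa}/K$. Since $\eta$ is arbitrary, the lower bound follows. ∎

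In each construction, $W\circ X$ approaches a fixed nonconstant continuous function uniformly on $T_n$. The same bounds therefore hold for the standard deviation loss of Remark 5.

**Proof of Proposition 3.** Let $s,t$ be two distinct vertices of $T$, and regard $\mu_n=w_n(s,\cdot)-w_n(t,\cdot)$ as a signed measure. Suppose that the maximal risk tends to zero along a subsequence. The total variations are bounded, so we may assume that $\mu_n$ converges weakly to some $\mu$.

Taking $r=0$ shows that the variance of the Gaussian variable $\int\varepsilon\,d\mu_n$ tends to zero. The covariance is continuous, so $\operatorname{Var}\int\varepsilon\,d\mu=0$. The spectral density is positive, so $\mu=0$.

Now take $r(x)=\frac12\sin\langle x,e_1\rangle\in\mathcal C^\beta$. Its estimated contrast $\int Y\,d\mu_n$ tends to zero in mean. Its true contrast is almost surely nonzero, which is a contradiction. ∎

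### 6.3. Proof of consistency

**Proof of Theorem 2(i).** Note that $\beta>1$. Enumerate the monomials on $T$ as $(\varphi_j)_{j\ge1}$, and define
$$A_{n,k,j}(f)=n^{-N}\sum_{s\in S_n}\varphi_j(s)V_k(s)\frac{\Delta_nf(s)}{\sigma_n},\qquad d_n(f)=\sum_{k,j}2^{-k-j}\min\{1,|A_{n,k,j}(f)|\}.$$
Choose $\hat r\in\mathcal C^\beta$ minimizing $d_n(Y-\hat r\circ X)$ to within $1/n$. This can be done measurably using a countable dense set of fitted vectors. By subadditivity,
$$d_n((\hat r-r)\circ X)\le2d_n(\varepsilon)+1/n.\tag{6.7}$$
By (6.1) and Lemma 6(c), each $A_{n,k,j}(\varepsilon)$ has variance $O(n^{-2a})$. Hence $\mathbb E\,d_n(\varepsilon)\to0$.

The loss is bounded and $(\hat r-r)/2\in\mathcal C^\beta$. It is therefore enough to prove the following implication along every subsequence:
$$r_n\in\mathcal C^\beta,\quad d_n(r_n\circ X)\to0\quad\Longrightarrow\quad\operatorname{osc}_T(r_n\circ X)\to0.\tag{6.8}$$

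*Step 1: the statistics measure the gradient.* Take $b<H$ close to $H$, and put $\gamma=\min(\beta,2)-1>0$. On the stencil of $s$, write $X=\pi+\zeta$, where $\pi$ is the Taylor polynomial of $X$ at $s$ of degree $\lceil b\rceil-1$ and $\|\zeta\|\le Cn^{-b}$. Then
$$r(X)=r(\pi)+Dr(X(s))\zeta+O(n^{-b-\gamma\min(b,1)}).$$
If $H\le1$, then $\pi$ is constant. If $H>1$, then $r\circ\pi$ has bounded $C^\beta$ norm, so $\Delta_n(r\circ\pi)=O(n^{-\beta})$, and $\beta>H$. In both cases there is $c>0$ such that, uniformly in $r$ and $s$,
$$\Delta_n(r\circ X)(s)=Dr(X(s))\,\Delta_nX(s)+O(n^{-H-c}).$$

Cut $S_n$ into boxes with about $\sqrt n$ sites per side. On each box, $\varphi_j\,Dr(X)$ varies in norm by at most a fixed negative power of $n$. Also, $|V_k|$ and $\|\Delta_nX\|/\sigma_n$ are $O(n^\eta)$ for every $\eta$, by Lemma 6(a). Lemma 6(c) now gives, uniformly in $r\in\mathcal C^\beta$,
$$A_{n,k,j}(r\circ X)-\sqrt{\lambda_k}\int_T\varphi_j(s)\,Dr(X(s))e_k\,ds\longrightarrow0.\tag{6.9}$$

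*Step 2: passage to a limit.* Let $(r_n)$ satisfy the hypothesis of (6.8). For $0\le i\le q$, the functions $s\mapsto D^ir_n(X(s))(e_{k_1},\dots,e_{k_i})$ are bounded and equicontinuous. Along a further subsequence, each converges uniformly.

The bounds on the operator norms extend this convergence to every fixed tuple of vectors. We obtain bounded multilinear forms $G_i(s)$, and Taylor's inequalities between $X(s)$ and $X(t)$ pass to the limit. By (6.9), $G_1=0$. It remains to show that $G_0$ is constant.

If $H\ge1$, then
$$|G_0(t)-G_0(s)|\le C\|X(t)-X(s)\|^{1+\gamma}\le C|t-s|^{1+c},$$
so $G_0$ is constant.

*Step 3: the higher derivatives when $H<1$.* We first show that, for $u\in\mathcal E$, $s\in T$ and $b'>H$,
$$|\langle u,X(t)-X(s)\rangle|\le C|t-s|^{b'}\ \text{ for all }t\in T\quad\Longrightarrow\quad u=0.\tag{6.10}$$
Take a box $B\subset S_n$ with about $n^{3\eta}$ sites per side, within distance $Cn^{3\eta-1}$ of $s$. On $B$,
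$$|\langle u,\Delta_nX\rangle|/\sigma_n\le Cn^{H-b'(1-3\eta)},$$
which tends to zero for small $\eta$. By the Cauchy–Schwarz inequality and Lemma 6(c), the average of $V_k\langle u,\Delta_nX\rangle/\sigma_n$ over $B$ tends to zero. By the same lemma, it tends to $\sqrt{\lambda_k}\langle u,e_k\rangle$. This proves (6.10).

Suppose that $G_i=0$ for some $1\le i<q$. For a fixed $i$-tuple $v$ of vectors, Taylor's inequality gives
$$|G_{i+1}(s)(v,X(t)-X(s))|\le C\|X(t)-X(s)\|^{\min(\beta-i,2)}.$$
The exponent exceeds $1$, so (6.10) yields $G_{i+1}=0$. Hence $G_1=\dots=G_q=0$, and
$$|G_0(t)-G_0(s)|\le C\|X(t)-X(s)\|^\beta\le C|t-s|^{1+c},$$
because $\beta H>1$. Thus $G_0$ is constant. Every subsequential limit is constant, which proves (6.8). ∎

Two assertions of Remark 5 follow from this proof. If $U\in C^b$ with $b>H$, then $d_n(U)\to0$, so $U$ may be added to $\varepsilon$ in (6.7). For a scalar covariate, Step 3 is unnecessary: the $r_n$ have a $C^1$ limit whose derivative vanishes on the interval $X(T)$.

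### 6.4. Proof of the upper bound for the rate

The main tool shows that high-order differences control the whole oscillation of a polynomial of the scores.

**Lemma 8.** *Let $\eta$ be small enough and $p=\lceil n^\eta\rceil$. For large $n$, every box $Q\subset T$ with sides in $[\ell,2\ell]$, where $\ell\ge n^{\sqrt\eta-1}$, and every polynomial $P$ on $\mathbb R^p$ of degree at most $q$ satisfy*
$$\operatorname{osc}_Q(P\circ\xi)\le K\ell^{\bar H}n^H\,\|\Delta_n(P\circ\xi)\|_Q.\tag{6.11}$$

*Proof.* We record two consequences of Lemma 6. By part (a), on any cube or segment of diameter at most $C\rho$, with $\rho\ge1/n$, we can write
$$\xi=\pi+\zeta,\qquad \pi\text{ a polynomial of degree at most }H,\qquad|\zeta|\le K\rho^H.\tag{6.12}$$
Next, let $B$ be a cube of side $\rho$, and let $n'\le n$ be an integer with $\rho n'\ge n^{7\eta}$. Then $B$ contains at least $n^{6\eta}$ stencils of mesh $1/n'$. By part (c), applied with $n'$, the empirical Gram matrix of $(V_1,\dots,V_p)$ on these stencils is within $pn^{-2\eta}\le1/2$ of the identity in operator norm. So
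$$\|\langle v,\Delta_{n'}\xi\rangle\|_B\ge c\,(n')^{-H}|v|\qquad(v\in\mathbb R^p).\tag{6.13}$$

Put $M_j=\sup_Q|D^jP(\xi)|$, with Euclidean norms on tensors. Passing between tensors and their entries costs bounded powers of $p$, which are absorbed in $K$. We prove by induction on the degree of $P$ that
$$M_1\le K\ell^{-H}M_0,\qquad \operatorname{osc}_B(P\circ\xi)\le K\theta^{\bar H/2}M_0\tag{6.14}$$
for every cube $B\subset Q$ of side $\theta\ell\ge1/n$ with $\theta\le1$. Both statements are trivial for constants.

Assume them for smaller degrees. Applied to the derivatives of $P$, they give
$$M_j\le K\ell^{-(j-1)H}M_1\qquad(j\ge1).\tag{6.15}$$
Choose $s_*\in Q$ such that $v=DP(\xi(s_*))$ has norm $M_1$. Let $B\subset Q$ be a cube of side $\theta\ell$ containing $s_*$. The induction hypothesis also gives $|DP(\xi)-v|\le K\theta^{\bar H/2}M_1$ on $B$.

Suppose that $n'\le n$ and $\theta\ell n'\ge n^{7\eta}$. On a stencil of mesh $1/n'$ in $B$, use (6.12) with $\rho=1/n'$ and expand $P(\pi)=P(\xi-\zeta)$ around $\xi$:
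$$|P(\xi)-P(\pi)-\langle v,\zeta\rangle|\le|DP(\xi)-v|\,|\zeta|+\sum_{j\ge2}M_j|\zeta|^j\le K\theta^{\bar H/2}(n')^{-H}M_1.$$
The last inequality uses (6.15) and $(\ell n')^{-1}\le\theta$. Since $m>qH$ and $m>H$, the operator $\Delta_{n'}$ annihilates both $P\circ\pi$ and $\pi$. Hence
$$|\Delta_{n'}(P\circ\xi)-\langle v,\Delta_{n'}\xi\rangle|\le K\theta^{\bar H/2}(n')^{-H}M_1.$$

This factor $K$ does not depend on $\theta$. We may therefore choose $\theta=n^{-O(\eta)}$ so that $K\theta^{\bar H/2}\to0$. By (6.13),
$$\|\Delta_{n'}(P\circ\xi)\|_B\ge c\,(n')^{-H}M_1.\tag{6.16}$$
For small $\eta$ we have $\theta\ell n\ge n^{7\eta}$, so $n'=\lceil n^{7\eta}/(\theta\ell)\rceil$ is admissible. The left side of (6.16) is at most $2^mM_0$. This proves the first statement in (6.14).

For the second statement, let $B$ have arbitrary side $\theta\ell\ge1/n$, and enclose it in a cube $B'\subset Q$ of side $\sqrt\theta\,\ell$. Apply (6.12) on $B'$. We now know that $M_j\le K\ell^{-jH}M_0$, so
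$$\sup_{B'}|P(\xi)-P(\pi)|\le K\theta^{H/2}M_0.$$
Markov's inequality gives $\operatorname{osc}_B(P\circ\pi)\le K\sqrt\theta\,M_0$. These two bounds complete the induction.

Finally, use (6.16) with $n'=n$. The cube there contains a fraction at least $1/K$ of the stencils of $Q$, so
$$M_1\le Kn^H\|\Delta_n(P\circ\xi)\|_Q.$$
It remains to note that $\operatorname{osc}_Q(P\circ\xi)\le K\ell^{\bar H}M_1$. For $H>1$, this follows from the chain rule and $|\nabla\xi|\le K$. For $H\le1$, it follows from Taylor's formula, (6.15) and the bound $|\xi(s)-\xi(t)|\le K\ell^H$ on $Q$. ∎

**Proof of the upper bound in Theorem 4.**

*Step 1: the local weights.* Fix a box $Q=Q_z$ and two sites $s,t\in Q$. By Lemma 8, the fitted increment $\hat P_z(\xi(s))-\hat P_z(\xi(t))$ does not depend on the choice of minimizer. It is a linear functional $\langle\alpha,\Delta_nY\rangle$, where $\alpha$ is supported on the stencils of $Q$. It is exact when $Y$ is a polynomial in $\xi$ of degree at most $q$. Least squares is an orthogonal projection, so (6.11) gives $|\langle\alpha,y\rangle|\le K\ell^{\bar H}n^H\|y\|_Q$ for every vector $y$. Thus
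$$|\alpha|\le K\ell^{\bar H}n^H(n\ell)^{-N/2}.\tag{6.17}$$

*Step 2: the local bias.* Let $\Pi$ be the projection on the span of $e_1,\dots,e_p$. Put $x_0=X(t_z)$ and $\tilde X=x_0+\Pi(X-x_0)$. By HL and Lemma 6(a), $\sup_T\|X-\tilde X\|=O(n^{-A})$ for every $A$.

The Taylor polynomial of $r$ at $x_0$, evaluated at $\tilde X$, has the form $P_0\circ\xi$ with $\deg P_0\le q$. At a point $x$, the Taylor remainder is at most $C\|x-x_0\|^\beta$, and its gradient is at most $C\|x-x_0\|^{\beta-1}$. Hence $g=r\circ X-P_0\circ\xi$ satisfies, on $Q$,
$$\begin{aligned}&|g|\le K\ell^{\beta H},&&|\Delta_ng|\le K\ell^{(\beta-1)H}n^{-H}&&(H\le1),\\ &|g|\le K\ell^\beta,&&|\Delta_ng|\le K\ell^\beta&&(H>1).\end{aligned}$$
The bias of the fitted increment is $\langle\alpha,\Delta_ng\rangle-(g(s)-g(t))$. By Step 1, its absolute value is at most $K\ell\,b_n$, where
$$b_n=\ell^{\beta H-1}\quad(H\le1),\qquad b_n=\ell^\beta n^H\quad(H>1).$$

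*Step 3: gluing.* Fix $s\in Q_z$. Each chain in (2.3) has at most $L\le1/\ell$ boxes. Thus $\hat f_n(s)$ estimates $r(X(s))-L^{-N}\sum_wr(X(t_w))$ with bias at most $Kb_n$.

Let $\tau_y$ be the fraction of chains that visit $Q_y$. Each chain visits it at most once. For $N=1$, we have $\sum_y\tau_y^2\le L$. For $N=2$, let $j=|y-z|_\infty\ge1$. Among the endpoints $w$ at distance $i\ge j$ from $z$, at most $Ci/j$ have chains through $y$. Therefore $\tau_y\le C/j$, and $\sum_y\tau_y^2\le C\log n$. In both cases,
$$\sum_y\tau_y^2\le K\ell^{N-2}.$$

The random part of $\hat f_n(s)$ is $\sum_y\tau_y\langle\alpha_y,\Delta_n\varepsilon\rangle$, where $\alpha_y$ is an average of weight vectors for $Q_y$ and so satisfies (6.17). Each stencil belongs to at most $2^N$ boxes. By (6.1), this centred Gaussian variable has variance at most
$$Cn^{-2\nu}\sum_y\tau_y^2|\alpha_y|^2\le Kn^{-2a}\ell^{2\bar H-2}.$$
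Taking the maximum over $s\in T_n$ costs a factor $C\sqrt{\log n}$ in expectation. We conclude that
$$\sup_{r\in\mathcal C^\beta}\mathbb E\operatorname{osc}_{T_n}(\hat f_n-r\circ X)\le K\big(b_n+n^{-a}\ell^{\bar H-1}\big).$$
With $\ell$ given by (3.1), the right side is $O(n^{-\kappa+C\sqrt\eta})$. Since $\eta$ can be arbitrarily small, this bound and Section 6.2 prove Theorem 4. ∎
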